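# Unmixing Proximal Comixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal comixture merges convex losses and linear operators into a single function with an explicit proximity operator. It depends on a parameter $\gamma$. We ask whether the operation can be undone: do the comixtures obtained for various values of $\gamma$ determine the losses, the operators, and the weights? For scalar losses on an arbitrary Hilbert space we give a complete answer, with no regularity assumption. Up to evident ambiguities, the ingredients are determined if and only if the subdifferential graphs attached to a common direction never cover the zero set of a real stable polynomial. We also describe all coincidences between such comixtures. In higher dimension, we show that comixtures of Lipschitzian radial losses, of typical convex losses, and of smooth losses that satisfy no algebraic differential equation can be unmixed.

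**Keywords.** Abel's theorem, identifiability, Moreau envelope, proximal average, proximal comixture, real stable polynomial.

## 1 Introduction

Variational models in imaging and statistics are assembled from simple convex losses, each of which sees the unknown through a linear operator. The customary assembly, the composite average $\sum_k\alpha_kg_k\circ L_k$, keeps no record of its summands. Combettes and Cornejo [6] replace it by the proximal comixture, an operation which originates in [5] and extends the proximal average [2, 14].

The literature on these operations [2, 4, 5, 6, 7] derives properties of the aggregate from those of its ingredients. We ask, conversely, whether the ingredients can be read off the aggregate. For mixtures of probability laws, this is the classical identifiability problem [17]. Here it amounts to deciding when two ways of splitting an objective lead to the same comixture models. To our knowledge the question has not been raised, even for the proximal average. Our setting is as follows (the notation is that of Section 2).

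**Assumption 1.1.** $\mathcal H$ is a real Hilbert space. A *term* is a triple $(\alpha,g,L)$, where $\alpha>0$, $L\neq0$ is a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal G$, and $g\in\Gamma_0(\mathcal G)$. It has *rank* $d$ if $\mathcal G=\mathbb R^d$ and $L$ is surjective. A *system* is a nonempty finite family of terms $\mathcal S=(\alpha_k,g_k,L_k)_{k\in K}$ such that $\sum_{k\in K}\alpha_k\|L_kx\|^2\leqslant\|x\|^2$ for every $x\in\mathcal H$. It has rank $d$ if all its terms do.

With $\mathscr Q=\|\cdot\|^2/2$, the proximal comixture of $\mathcal S$ with parameter $\gamma>0$ is
$$\operatorname{pcm}_\gamma\mathcal S=\bigg(\Big(\sum_{k\in K}\alpha_k(g_k^*+\gamma\mathscr Q)^*\circ L_k\Big)^*-\gamma\mathscr Q\bigg)^*.\tag{1.1}$$

**Problem 1.2.** Let $\Lambda\subset\,]0,+\infty[$. Call two systems *$\Lambda$-equivalent* if, for every $\gamma\in\Lambda$, their comixtures with parameter $\gamma$ differ by an additive constant. Find the systems which are $\Lambda$-equivalent to a given one.

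Every system is equivalent to a one-term system on a product space [6, Proposition 3.2(iii)], so the class of competing systems must be restricted. We mostly compare systems of the same rank, with arbitrary numbers of terms. The most one can hope to recover is then the following object.

**Definition 1.3.** Let $\mathcal S$ be a finite family of terms of rank $d$. Set
$$X_k=\operatorname{range}L_k^*,\qquad A_k=\alpha_kL_k^*L_k|_{X_k},\qquad \Sigma_k=\{(x,v)\in X_k\times X_k\mid L_kv\in\partial g_k(L_kx)\}.$$
The *weighted graph* of $\mathcal S$ over a $d$-dimensional subspace $X$ of $\mathcal H$ is the operator-valued function
$$M_X=\sum_{k\in K_X}1_{\Sigma_k}A_k\quad\text{on }X\times X,\qquad\text{where }K_X=\{k\in K\mid X_k=X\}.\tag{1.2}$$
A system $\mathcal S$ of rank $d$ is *$\Lambda$-identifiable* if every $\Lambda$-equivalent system of rank $d$ has the weighted graphs of a family obtained by appending to $\mathcal S$ finitely many (possibly zero) terms with affine losses.

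A few comments will explain this definition and our results.

- Systems with the same weighted graphs are always equivalent (Lemma 2.2). Weighted graphs ignore additive constants, the order of the terms, the merging of terms with the same $\Sigma_k$, and the rescaling
$$(\alpha,g,L)\mapsto\big(\alpha\rho^2,\rho^{-2}g(\rho\,\cdot),L/\rho\big).\tag{1.3}$$
They also ignore exchanges of pieces between graphs that meet. For instance, the Huber loss with parameter $1$ and the Berhu loss of [6] together have the same weighted graph as $|\cdot|$ and $|\cdot|^2/2$. For real-valued analytic losses with distinct sets $\Sigma_k$, no such exchange is possible. The weighted graphs then encode each $\alpha_kL_k^*L_k$ and, up to a constant, each $\alpha_kg_k\circ L_k$.
- Affine terms must be allowed in Definition 1.3, since two opposite ones cancel. There is no room for them when $\sum_k\alpha_kL_k^*L_k=\mathrm{Id}$, as is the case for proximal averages.
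- There are less evident coincidences. Let $\kappa>0$, and let $g_\pm$ be strictly convex analytic functions with $g_\pm'(x)=(x\pm\sqrt{x^2+\kappa})/2$. For every $\gamma$, their equally weighted proximal average is, up to a constant, that of $0$ and $|\cdot|^2/2$ (Section 5.1).
- The reason is that the graphs of $g'_+$ and $g'_-$ make up the zero set of a real stable polynomial. Our main results, Theorems 3.5 and 3.6, state that in rank one every such curve destroys identifiability and that nothing else does. They hold whenever $\Lambda$ has an accumulation point in $]0,+\infty[$. In general, neither a finite set nor a geometric progression is enough. For piecewise linear-quadratic losses, twice as many parameter values as terms suffice (Proposition 3.8).
- In rank $d\geqslant2$ the exceptions involve arbitrary functions, and we do not classify them. We prove that generic systems are identifiable (Theorem 4.5). We also solve Problem 1.2 within the class of Lipschitzian radial losses with arbitrary operators (Theorem 4.1), which contains the overlapping group model of [6].

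Section 2 fixes the notation and collects preliminary facts. Scalar losses are treated in Section 3 and vector losses in Section 4. The examples of Section 5 show why the hypotheses are needed.

## 2 Notation and background

We follow [1]. $\Gamma_0(\mathcal G)$ is the class of proper lower semicontinuous convex functions on $\mathcal G$, $\operatorname{gra}\partial g$ is the graph of the subdifferential of $g$, and $B$ is the closed unit ball. The function $1_C$ equals $1$ on $C$ and $0$ elsewhere, $\delta_v$ is the Dirac mass at $v$, and $\Delta_hF=F(\cdot+h)-F$.

Let $g\in\Gamma_0(\mathcal G)$ and $\gamma>0$. The Moreau envelope $\operatorname{lenv}_\gamma g=(g^*+\gamma\mathscr Q)^*$ has the $\gamma^{-1}$-Lipschitzian gradient $Y_\gamma g=(\mathrm{Id}-\operatorname{prox}_{\gamma g})/\gamma$ [1, Proposition 12.30], and
$$v=Y_\gamma g(y)\quad\Leftrightarrow\quad(y-\gamma v,v)\in\operatorname{gra}\partial g.\tag{2.1}$$
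Consequently, for every $\gamma'>0$,
$$v=Y_\gamma g(y)\quad\Leftrightarrow\quad v=Y_{\gamma'}g\big(y+(\gamma'-\gamma)v\big).\tag{2.2}$$
Together with the Lipschitz bound, (2.2) has two consequences. First, $(y,\gamma)\mapsto Y_\gamma g(y)$ is continuous. Second, pointwise convergence $Y_1g_j\to Y_1g$ implies pointwise convergence $Y_\gamma g_j\to Y_\gamma g$ for every $\gamma$.

A function $\mathbb R\to\mathbb R$ has the form $Y_\gamma f$ with $f\in\Gamma_0(\mathbb R)$ if and only if its difference quotients lie in $[0,1/\gamma]$ [1, Proposition 24.31].

Finally, for every system $\mathcal S$, we have $\operatorname{pcm}_\gamma\mathcal S\in\Gamma_0(\mathcal H)$ and
$$Y_\gamma(\operatorname{pcm}_\gamma\mathcal S)=\sum_{k\in K}\alpha_kL_k^*\circ Y_\gamma g_k\circ L_k.\tag{2.3}$$
This is [6, Proposition 3.3(i)–(ii)]. It is stated there under the condition $\sum_k\alpha_k\|L_k\|^2\leqslant1$. Our version is its one-term case, applied to $x\mapsto(L_kx)_{k\in K}$ in the product space weighted by $(\alpha_k)_{k\in K}$.

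**Lemma 2.1.** Let $f_1,\dots,f_N\in\Gamma_0(\mathbb R)$, let $c_1,\dots,c_N\in\mathbb R$, and let $\gamma>0$. Set $m=\sum_kc_k1_{\operatorname{gra}\partial f_k}$ and, for $s\in\mathbb R$, $\mu_s=\sum_kc_k\delta_{Y_\gamma f_k(s)}$. Then the following hold:

(i) $\mu_s(\{v\})=m(s-\gamma v,v)$.

(ii) If $m$ vanishes outside a finite set, then $m=0$ and $\sum_kc_kY_\gamma f_k=0$.

(iii) Let $z\colon\mathbb R\to\mathbb R$ be continuous, with $z(s)\in\{Y_\gamma f_k(s)\}_{1\leqslant k\leqslant N}$ for every $s$. Then $z=Y_\gamma f$ for some $f\in\Gamma_0(\mathbb R)$.

*Proof.* (i): This is (2.1).

(ii): By (i), $\mu_s=0$ for all but finitely many $s$. Since $s\mapsto\mu_s$ is weakly continuous, $\mu_s=0$ for all $s$.

(iii): Fix $s$. By continuity, for every $s'$ close to $s$, there is $k$ such that $z$ agrees with $Y_\gamma f_k$ at both $s$ and $s'$. Thus all Dini derivatives of the continuous function $z$ lie in $[0,1/\gamma]$, and hence so do its difference quotients. ∎

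From now on, $\mathcal S$ and $\mathcal S'$ are systems indexed by disjoint sets $K$ and $K'$, and primes mark the objects attached to $\mathcal S'$. Suppose that both have rank $d$. Write $L_k^{-1}$ for the inverse of $L_k|_{X_k}$, and set $V_k(x,\gamma)=L_k^{-1}Y_\gamma g_k(L_kx)$ for $x\in X_k$. Then
$$v=V_k(x,\gamma)\ \Leftrightarrow\ (x-\gamma v,v)\in\Sigma_k\ \Leftrightarrow\ v=V_k\big(x+(\gamma'-\gamma)v,\gamma'\big).\tag{2.4}$$
For a $d$-dimensional subspace $X$ and $x\in X$, set
$$F_X(x,\gamma)=\sum_{k\in K_X}A_kV_k(x,\gamma)-\sum_{k\in K'_X}A_kV_k(x,\gamma)=\sum_{v\in X}(M_X-M'_X)(x-\gamma v,v)\,v.\tag{2.5}$$

**Lemma 2.2.** Let $\mathcal S$ and $\mathcal S'$ have rank $d$. Then the following hold:

(i) $\mathcal S$ and $\mathcal S'$ are $\Lambda$-equivalent if and only if $\sum_XF_X(\operatorname{proj}_Xx,\gamma)=0$ for all $x\in\mathcal H$ and $\gamma\in\Lambda$.

(ii) In that case, for every $X$, there exist $m\geqslant1$ and nonzero vectors $h_1,\dots,h_m\in X$ such that
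$$(\forall\gamma\in\Lambda)(\forall t_1,\dots,t_m\in\mathbb R)\quad\Delta_{t_1h_1}\cdots\Delta_{t_mh_m}F_X(\cdot,\gamma)=0.\tag{2.6}$$

(iii) If in addition $d=1$, then $F_X(\cdot,\gamma)$ is affine for every $\gamma\in\Lambda$.

*Proof.* (i): Two functions in $\Gamma_0(\mathcal H)$ have the same proximity operator exactly when they differ by a constant. Apply (2.3).

(ii): Let $X'\neq X$ be one of the subspaces $X_k$, $k\in K\cup K'$. The dimensions being equal, there is $a\perp X'$ with $h=\operatorname{proj}_Xa\neq0$. The operator $\Delta_{ta}$ annihilates the summand indexed by $X'$ in (i), and it acts on $F_X$ as $\Delta_{th}$. Remove all such $X'$ in this way. If there is none, any $h_1\neq0$ will do.

(iii): By (2.6), the $m$th distributional derivative of $F_X(\cdot,\gamma)$ vanishes. Thus $F_X(\cdot,\gamma)$ is a Lipschitzian polynomial. ∎

## 3 Comixtures of scalar losses

In this section all systems have rank one. Let $\mathcal E$ contain exactly one unit vector from each one-dimensional subspace of $\mathcal H$. For $e\in\mathcal E$, identify $\mathbb Re$ with $\mathbb R$ and write $K_e$, $M_e$, and $F_e$. If $L_k=\rho_k\langle\cdot\mid e\rangle$, set $\beta_k=\alpha_k\rho_k^2$ and $f_k=\rho_k^{-2}g_k(\rho_k\cdot)$. Then
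$$M_e=\sum_{k\in K_e}\beta_k1_{\operatorname{gra}\partial f_k}\colon\mathbb R^2\to[0,+\infty[.\tag{3.1}$$

**Definition 3.1.** A nonconstant polynomial $Q\in\mathbb R[x,v]$ is *stable* if it has no zero $(x,v)\in\mathbb C^2$ with $\operatorname{Im}x\cdot\operatorname{Im}v<0$. In other words, $Q(-x,v)$ is real stable in the usual sense [3]. A *stable curve* is the real zero set $Z(Q)$ of a stable polynomial which is irreducible over $\mathbb R$.

By the Helton–Vinnikov theorem [10] (see [3]), the stable polynomials are the nonconstant polynomials $\pm\det(vA-xA'+C)$, where $A$, $A'$, and $C$ are real symmetric matrices and the first two are positive semidefinite. We shall use a different description. Below, $Q^{[j]}$ is the homogeneous part of degree $j$ of $Q$.

**Lemma 3.2.** Let $Q\in\mathbb R[x,v]$ be irreducible of degree $r\geqslant1$. Then the following are equivalent:

(i) $Q$ is stable.

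(ii) $Z(Q)=\bigcup_{i=1}^r\operatorname{gra}\partial q_i$, where $q_1,\dots,q_r\in\Gamma_0(\mathbb R)$ and these $r$ graphs have finite pairwise intersections.

In that case, for all $s\in\mathbb R$ and $\gamma>0$,
$$\sum_{i=1}^rY_\gamma q_i(s)=\tau_Q(s,\gamma),\quad\text{where}\quad\tau_Q(s,\gamma)=-\frac{s\,\partial_xQ^{[r]}(-\gamma,1)+Q^{[r-1]}(-\gamma,1)}{Q^{[r]}(-\gamma,1)}.\tag{3.2}$$

*Proof.* (i)⇒(ii): By Hurwitz's theorem, $Q^{[r]}=\lim_{t\to+\infty}t^{-r}Q(t\,\cdot)$ has no zero with $\operatorname{Im}x<0<\operatorname{Im}v$. Hence $Q^{[r]}(-1,1)\neq0$. For real $s$, the polynomial $v\mapsto Q(s-v,v)$ therefore has $r$ roots, and they are real by stability. Denote them by $z_1(s)\leqslant\dots\leqslant z_r(s)$. They are continuous in $s$ and, since $Q$ is irreducible, they are simple for all but finitely many $s$.

Near a value $s$ at which they are simple, $z_i$ extends holomorphically. Set $v=z_i(s+\mathrm i\varepsilon)$ and $x=s+\mathrm i\varepsilon-v$. Then $Q(x,v)=0$, so that
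$$0\leqslant\operatorname{Im}x\cdot\operatorname{Im}v=\varepsilon^2z_i'(s)\big(1-z_i'(s)\big)+o(\varepsilon^2).$$
Thus $0\leqslant z_i'\leqslant1$ outside a finite set, and $z_i=Y_1q_i$ for some $q_i\in\Gamma_0(\mathbb R)$. Now (2.1) gives (ii).

(ii)⇒(i): Let $\gamma>0$. By (2.1), for all but finitely many $s$, the line $x+\gamma v=s$ meets $Z(Q)$ in exactly $r$ points. Hence $Q^{[r]}(-\gamma,1)\neq0$ and
$$Q(s-\gamma v,v)=Q^{[r]}(-\gamma,1)\prod_{i=1}^r\big(v-Y_\gamma q_i(s)\big).$$
By continuity, this holds for all $s\in\mathbb R$. A point $(x,v)$ with $\operatorname{Im}x\cdot\operatorname{Im}v<0$ satisfies $v\notin\mathbb R$ and $x+\gamma v\in\mathbb R$ for some $\gamma>0$, so it is not a zero of $Q$. Comparing the coefficients of $v^{r-1}$ yields (3.2). ∎

We call $q_1,\dots,q_r$ the *branches* of $Q$ and set $[Q]=\sum_{i=1}^r1_{\operatorname{gra}\partial q_i}$. This function equals $1_{Z(Q)}$ outside a finite set. According to (3.2), the sum $\sum_iY_\gamma q_i$ is affine for every $\gamma$. The next result is the converse.

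**Proposition 3.3.** Let $f_1,\dots,f_N\in\Gamma_0(\mathbb R)$ and $c_1,\dots,c_N\in\mathbb R$. Suppose that $\Lambda$ has an accumulation point $\gamma_0\in\,]0,+\infty[$ and that $\sum_kc_kY_\gamma f_k$ is affine for every $\gamma\in\Lambda$. Then there exist $n\geqslant0$, pairwise nonproportional irreducible stable polynomials $Q_1,\dots,Q_n$, and nonzero reals $\lambda_1,\dots,\lambda_n$ such that
$$\sum_{k=1}^Nc_k1_{\operatorname{gra}\partial f_k}=\sum_{j=1}^n\lambda_j[Q_j].\tag{3.3}$$

*Proof.* Set $u_k=Y_{\gamma_0}f_k$, $\mu_s=\sum_kc_k\delta_{u_k(s)}$, and $S_j(s)=\int v^j\mu_s(dv)$ for $j\geqslant0$.

*Step 1: the moments $S_j$ are polynomials.* Let $|t|<\gamma_0/2$. Then $s\mapsto s+tu_k(s)$ is an increasing bi-Lipschitzian bijection of $\mathbb R$, and (2.2) gives $Y_{\gamma_0+t}f_k(s+tu_k(s))=u_k(s)$. Let $\phi\in C_c^\infty(\mathbb R)$. A change of variable and an integration by parts yield
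$$\Phi(t):=\int\phi''\sum_kc_kY_{\gamma_0+t}f_k=-\sum_kc_k\int\phi'\big(s+tu_k(s)\big)u_k'(s)\,ds.$$
The integrands on the right vanish outside a compact set independent of $t$, so $\Phi$ is of class $C^\infty$. It vanishes whenever $\gamma_0+t\in\Lambda$. Its zeros thus accumulate at $0$, and all its derivatives vanish there. Hence, for $j\geqslant1$,
$$0=\Phi^{(j-1)}(0)=-\sum_kc_k\int\phi^{(j)}u_k^{j-1}u_k'=\frac1j\int\phi^{(j+1)}S_j.$$
As $\phi$ is arbitrary, $S_j$ is a polynomial. So is the constant $S_0$.

*Step 2: the atoms are the roots of a polynomial.* Let $r$ be the largest number of atoms of the measures $\mu_s$. If $r=0$, Lemma 2.1(i) gives (3.3) with $n=0$, so assume that $r\geqslant1$. If $\mu_s=\sum_{i=1}^rw_i\delta_{z_i}$, then
$$\det\big(S_{i+j}(s)\big)_{0\leqslant i,j<r}=\prod_iw_i\prod_{i<j}(z_i-z_j)^2.$$
This determinant is therefore a nonzero polynomial in $s$. Outside its finite zero set $E$, the measure $\mu_s$ has exactly $r$ atoms.

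For $s\notin E$, let $P(s,\cdot)$ be the monic polynomial of degree $r$ which vanishes at these atoms. Its coefficients solve the linear system $\int v^jP(s,v)\mu_s(dv)=0$, $0\leqslant j<r$, whose matrix is the one above. Hence $P\in\mathbb R(s)[v]$.

The $\mathbb R[s]$-module $\mathbb R[s]^r$ is Noetherian. Thus one of the vectors $(S_l,\dots,S_{l+r-1})$, $l\geqslant0$, is an $\mathbb R[s]$-linear combination of the preceding ones. This provides $G\in\mathbb R[s][v]$, monic in $v$, such that $\int v^jG(s,v)\mu_s(dv)=0$ for $0\leqslant j<r$. For $s\notin E$, the invertibility of Vandermonde matrices shows that $G(s,\cdot)$ vanishes at the atoms of $\mu_s$. So $P$ divides $G$ in $\mathbb R(s)[v]$, and Gauss's lemma gives $P\in\mathbb R[s,v]$.

*Step 3: the factors are stable.* Write $P=P_1\cdots P_n$, where $P_j$ is irreducible and monic of degree $r_j$ in $v$. The factors are distinct since $P(s,\cdot)$ has simple roots for $s\notin E$. By continuity, for every real $s$, the roots of $P_j(s,\cdot)$ belong to $\{u_k(s)\}_k$. In particular they are $O(1+|s|)$, which forces the total degree of $P_j$ to be $r_j$.

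By Lemma 2.1(iii), each of the $r_j$ ordered roots has the form $Y_{\gamma_0}q$ with $q\in\Gamma_0(\mathbb R)$. These roots are distinct for $s\notin E$. Lemma 3.2 thus shows that $Q_j(x,v)=P_j(x+\gamma_0v,v)$ is stable.

*Step 4: the weight is constant on each curve.* By Step 1,
$$R(s,v)=\int\frac{P(s,v)-P(s,z)}{v-z}\,\mu_s(dz)$$
is a polynomial. If $s\notin E$ and $P(s,v)=0$, then $\partial_vP(s,v)\neq0$ and $R(s,v)=\mu_s(\{v\})\,\partial_vP(s,v)$.

Now $\mu_s(\{v\})$ is a sum of some of the $c_k$, so it takes finitely many values. One value $\lambda_j\neq0$ is therefore taken at infinitely many zeros of $P_j$. Coprime polynomials in two variables have finitely many common zeros, so $P_j$ divides $R-\lambda_j\partial_vP$. Consequently $\mu_s(\{v\})=\lambda_j$ whenever $s\notin E$ and $P_j(s,v)=0$. By Lemma 2.1(i), (3.3) holds outside a finite set. By Lemma 2.1(ii), it holds everywhere. ∎

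**Remark 3.4.** Proposition 3.3 is a real nonsmooth form of the converse of Abel's theorem, which goes back to Lie and Darboux [9, 12]. Its closest antecedent is Wood's criterion [18], according to which holomorphic germs with an affine trace lie on an algebraic hypersurface. Sums of holomorphic solutions of Burgers' equation are studied in [11], and a moment method covering real smooth curves is announced in [13].

The passage from the first power sum to the higher ones is borrowed from this literature, and Step 2 is the classical Kronecker–Fatou argument on rational series. The present situation differs in three ways: the curves are only Lipschitzian and may overlap along arbitrary closed sets, the weights are real and signed, and only a sequence of directions is available. Monotonicity is what singles out stable curves.

We can now solve Problem 1.2 in rank one.

**Theorem 3.5.** Let $\mathcal S$ and $\mathcal S'$ have rank one, and suppose that $\Lambda$ has an accumulation point in $]0,+\infty[$. Then the following are equivalent:

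(i) $\mathcal S$ and $\mathcal S'$ are $\Lambda$-equivalent.

(ii) $\mathcal S$ and $\mathcal S'$ are $]0,+\infty[$-equivalent.

(iii) There exist a finite, possibly empty, family of distinct pairs $(e_j,Z(Q_j))_{j\in J}$, with $e_j\in\mathcal E$ and $Q_j$ irreducible and stable, and nonzero reals $(\lambda_j)_{j\in J}$ such that
$$(\forall e\in\mathcal E)\quad M_e-M_e'=\sum_{j\in J,\ e_j=e}\lambda_j[Q_j]\tag{3.4}$$
and
$$(\forall x\in\mathcal H)(\forall\gamma>0)\quad\sum_{j\in J}\lambda_j\tau_{Q_j}\big(\langle x\mid e_j\rangle,\gamma\big)e_j=0.\tag{3.5}$$

Note that (3.5) involves only the two leading homogeneous parts of each $Q_j$.

*Proof.* Whenever (3.4) holds, (2.5) and (3.2) give
$$F_e=\sum_{j\in J,\ e_j=e}\lambda_j\tau_{Q_j}.\tag{3.6}$$

(i)⇒(iii): Lemma 2.2(iii) and Proposition 3.3 yield (3.4). By (3.6) and Lemma 2.2(i), the identity in (3.5) holds for $\gamma\in\Lambda$. Its left-hand side is rational in $\gamma$ and $\Lambda$ is infinite, so it holds for all $\gamma>0$.

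(iii)⇒(ii): Combine (3.6) and Lemma 2.2(i).

(ii)⇒(i): Clear. ∎

**Theorem 3.6.** Let $\mathcal S$ have rank one, and suppose that $\Lambda$ has an accumulation point in $]0,+\infty[$. Then the following are equivalent:

(i) $\mathcal S$ is $\Lambda$-identifiable.

(ii) There is no $e\in\mathcal E$ for which $\bigcup_{k\in K_e}\operatorname{gra}\partial f_k$ contains a stable curve.

*Proof.* (ii)⇒(i): Let $\mathcal S'$ be $\Lambda$-equivalent to $\mathcal S$ and apply Theorem 3.5. Suppose that some $\lambda_j$ is positive. Distinct stable curves meet in finite sets, so (3.4) gives $M_{e_j}>0$ at all but finitely many points of $Z(Q_j)$. Since $\{M_{e_j}>0\}$ is closed and $Z(Q_j)$ has no isolated point, this contradicts (ii). Thus every $\lambda_j$ is negative.

Let $(q_{j,i})_i$ be the branches of $Q_j$. By (3.2) and (3.5), the function $\sum_{j,i}|\lambda_j|(\operatorname{lenv}_1q_{j,i})(\langle\cdot\mid e_j\rangle)$ is constant. Its summands are convex, hence affine. So every $q_{j,i}$ is affine, and (3.4) shows that $\mathcal S'$ has the weighted graphs of $\mathcal S$ with the terms $(|\lambda_j|,q_{j,i},\langle\cdot\mid e_j\rangle)$ appended.

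(i)⇒(ii): Suppose that $\bigcup_{k\in K_e}\operatorname{gra}\partial f_k$ contains a stable curve $Z(Q)$, with branches $q_1,\dots,q_r$. We shall remove some weight from this curve and place it on two translates. Set $\lambda=\min_{k\in K_e}\beta_k$ and
$$\mu_s=\sum_{k\in K_e}\beta_k\delta_{Y_1f_k(s)}-\lambda\sum_{i=1}^r\delta_{Y_1q_i(s)}.$$
This measure is nonnegative for all but finitely many $s$, hence for all $s$ by continuity. As $s$ and $v$ vary, $\mu_s(]-\infty,v])$ takes finitely many values $0=\theta_0<\dots<\theta_n$, the last being the total mass. For $1\leqslant l\leqslant n$, set
$$z_l(s)=\min\{v\in\mathbb R\mid\mu_s(]-\infty,v])\geqslant\theta_l\}.$$
Then $\mu_s=\sum_l(\theta_l-\theta_{l-1})\delta_{z_l(s)}$. If $v$ differs from all the numbers $Y_1f_k(s)$, then $\mu_{s'}(]-\infty,v])$ is constant for $s'$ near $s$. Hence $z_l$ is continuous, and Lemma 2.1(iii) gives $z_l=Y_1\tilde f_l$ with $\tilde f_l\in\Gamma_0(\mathbb R)$. By Lemma 2.1(i),
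$$M_e=\sum_{l=1}^n(\theta_l-\theta_{l-1})1_{\operatorname{gra}\partial\tilde f_l}+\lambda[Q].$$

Set $q_i^\pm(x)=q_i(x\mp1)\mp x$. Then $\operatorname{gra}\partial q_i^\pm=\operatorname{gra}\partial q_i\pm(1,-1)$ and $Y_\gamma q_i^\pm(s)=Y_\gamma q_i(s\mp(1-\gamma))\mp1$. Form $\mathcal S'$ by replacing the terms of $\mathcal S$ indexed by $K_e$ with the terms
$$\big(\theta_l-\theta_{l-1},\tilde f_l,\langle\cdot\mid e\rangle\big),\qquad\big(\lambda/2,q_i^+,\langle\cdot\mid e\rangle\big),\qquad\big(\lambda/2,q_i^-,\langle\cdot\mid e\rangle\big).$$
The total weight $\sum_vM_e(-v,v)=\sum_{k\in K_e}\beta_k$ is unchanged, so $\mathcal S'$ is a system. Since $\tau_Q(\cdot,\gamma)$ is affine, $\mathcal S'$ is $]0,+\infty[$-equivalent to $\mathcal S$.

Let $v$ be the largest root of $Q(-v,v)$. Then $M_e'>M_e$ at the point $(-v-1,v+1)$. Since the total weights agree, $M'_e$ cannot be obtained from $M_e$ by appending terms. Thus (i) fails. ∎

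**Corollary 3.7.** Let $\Lambda$ be as in Theorem 3.6. A system of rank one is $\Lambda$-identifiable if each of its losses $g_k$ satisfies one of the following:

(a) $g_k$ is real-valued, Lipschitzian, and coercive.

(b) $\operatorname{gra}\partial g_k$ is a connected analytic curve which lies in no algebraic curve.

*Proof.* Both properties pass from $g_k$ to $f_k$. Suppose that the graphs attached to some $e$ cover a stable curve $Z(Q)$, with branches $q_i$. A graph of type (b) meets $Z(Q)$ in a countable set. The graphs of type (a) therefore cover a dense subset of $Z(Q)$ and, being closed, all of it.

The increasing functions $Y_1q_i$ are then bounded and have an affine sum, so they are constant. Hence the graphs of type (a) cover a horizontal line. This is impossible: by coercivity, they lie in $\{v>0\}$ for large $x$ and in $\{v<0\}$ for large $-x$. ∎

Case (a) covers the absolute value, the Huber loss, and distances to bounded intervals. In particular it covers the proximal total variation of [6]. Case (b) covers the logistic, exponential, and entropy losses.

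Call $g\in\Gamma_0(\mathbb R)$ *piecewise linear-quadratic* if $\operatorname{gra}\partial g$ is a finite union of segments and half-lines. For such losses a finite set of parameters suffices, and its size does not depend on the number of pieces. The proof adapts the extreme point argument used to recover finite sets from their projections [16].

**Proposition 3.8.** Let $\mathcal S$ and $\mathcal S'$ be systems of rank one with piecewise linear-quadratic losses, and with $p$ terms in all. If they are $\Lambda$-equivalent and $\Lambda$ has at least $2p$ elements, then they are $]0,+\infty[$-equivalent.

*Proof.* Fix $e$ and write $M_e-M'_e=\sum_{k=1}^Nc_k1_{\operatorname{gra}\partial f_k}$, where $N\leqslant p$ is the number of terms attached to $e$. At $z\in\operatorname{gra}\partial f_k$, let $(1-\theta_k^-,\theta_k^-)$ and $(1-\theta_k^+,\theta_k^+)$ be the incoming and outgoing directions of this graph, with $\theta_k^\pm\in[0,1]$. Let $N_z$ be the number of graphs through $z$, and set
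$$\kappa_z=\sum_{k:\ z\in\operatorname{gra}\partial f_k}c_k\big(\delta_{\theta_k^+}-\delta_{\theta_k^-}\big),\qquad J_z(\gamma)=\int\frac{\theta}{1-\theta+\gamma\theta}\,\kappa_z(d\theta).$$
The set $C=\{z\mid\kappa_z\neq0\}$ is finite. The jump at $s$ of the derivative of $F_e(\cdot,\gamma)$ is the sum of the numbers $J_z(\gamma)$ over the points $z=(x,v)\in C$ with $x+\gamma v=s$. By Lemma 2.2(iii), it vanishes when $\gamma\in\Lambda$.

If $z\in C$, then $\kappa_z$ has total mass zero and hence an atom in $]0,1]$. Thus $J_z$ is a nonzero rational function which vanishes at infinity and has at most $2N_z$ poles, all simple. It has at most $2N_z-1$ zeros.

Suppose that $C\neq\varnothing$. Let $z_1,\dots,z_n$ correspond to the successive affine pieces of $\gamma\mapsto\max_{(x,v)\in C}(x+\gamma v)$ on $]0,+\infty[$. Along this sequence, $v$ increases strictly and $x$ decreases strictly. No monotone graph contains two of these points, so $\sum_iN_{z_i}\leqslant N$. Away from the $n-1$ breakpoints, the maximizer is unique. Each $\gamma\in\Lambda$ is therefore a breakpoint or a zero of some $J_{z_i}$, and
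$$\operatorname{card}\Lambda\leqslant n-1+\sum_{i=1}^n(2N_{z_i}-1)\leqslant2N-1.$$
This contradiction shows that $C=\varnothing$.

It follows that $M_e-M'_e$ is constant, outside a finite set, on each line that carries a piece of one of the graphs. By Lemma 2.1(ii), it is a linear combination of the functions $1_\ell$ associated with these lines $\ell$. At most $N$ coefficients are nonzero, since a line $x+v=s$ meets the graphs in at most $N$ points.

Now sum over $e$. For fixed $x$, the expression in Lemma 2.2(i) is a sum of at most $p$ functions $\gamma\mapsto a/(1-\theta+\gamma\theta)$, with $a\in\mathcal H$ and $\theta\in[0,1]$. It has at least $2p$ zeros, so it vanishes identically. ∎

## 4 Comixtures of vector losses

Call a system *radial* if $g_k=\phi_k\circ\|\cdot\|$ for every $k$, where $\phi_k\colon\mathbb R\to\mathbb R$ is even, convex, Lipschitzian, and nonconstant. No condition is placed on the ranges of the operators. By (1.3), we may assume that $\|L_k\|=1$. For an operator $T$ on $\mathcal H$, we then set
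$$m_T=\sum_{k\in K,\ L_k^*L_k=T}\alpha_k1_{\operatorname{gra}\partial\phi_k}.$$

**Theorem 4.1.** Suppose that $\Lambda$ has an accumulation point in $]0,+\infty[$. Two radial systems are $\Lambda$-equivalent if and only if $m_T=m'_T$ for every $T$.

*Proof.* We have $\operatorname{lenv}_\gamma g_k=(\operatorname{lenv}_\gamma\phi_k)\circ\|\cdot\|$. Hence (2.3) is the gradient of
$$x\mapsto\sum_k\alpha_k(\operatorname{lenv}_\gamma\phi_k)(\|L_kx\|),\tag{4.1}$$
and sufficiency follows from Lemma 2.1(ii).

Conversely, suppose that the systems are $\Lambda$-equivalent, and let $T$ range over the operators $L_k^*L_k$, $k\in K\cup K'$. Let $e$ be a unit vector such that all the numbers $\rho_T=\langle Te\mid e\rangle^{1/2}$ are positive. Restricting (4.1) to $\mathbb Re$ shows that the two rank-one systems on $\mathbb R$ with terms $(\alpha_k,\phi_k,\|L_ke\|\,\mathrm{Id})$ are $\Lambda$-equivalent. The functions $\phi_k$ are coercive, so both systems are identifiable by Corollary 3.7. Each weighted graph thus dominates the other, that is,
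$$(\forall z\in\mathbb R^2)\quad\sum_T\rho_T^2\,(m_T-m'_T)(\rho_Tz)=0.\tag{4.2}$$

Fix $z\neq0$ and set $t_T=\sup\{t>0\mid m_T(tz)\neq m'_T(tz)\}$, with $\sup\varnothing=0$. These numbers are finite because the $\phi_k$ are Lipschitzian and coercive. Suppose that they are not all zero. The operators $T$ are pairwise nonproportional. By avoiding the zero sets of finitely many nonzero quadratic forms, we can therefore choose $e$ so that the positive ratios $t_T/\rho_T$ are distinct.

Let $T$ give the largest ratio. There exists $t>0$, larger than all the other ratios, with $(m_T-m'_T)(\rho_Ttz)\neq0$. At the point $tz$, the sum (4.2) then has exactly one nonzero term, which is absurd. So $m_T=m_T'$ outside the origin for every $T$, and Lemma 2.1(ii) concludes the proof. ∎

We turn to general losses on $\mathbb R^d$. Identify functions in $\Gamma_0(\mathbb R^d)$ that differ by a constant, and write $g_j\to g$ if $\operatorname{prox}_{g_j}\to\operatorname{prox}_g$ pointwise or, equivalently, locally uniformly. Proximity operators are exactly the nonexpansive gradients of convex functions [14]. They form a closed set for locally uniform convergence, so this topology is completely metrizable.

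**Definition 4.2.** Let $g\in\Gamma_0(\mathbb R^d)$.

(i) $g$ is *rough* if every point of $\operatorname{gra}\partial g$ is the limit of a sequence $(y_j,w_j)$ in $\operatorname{gra}\partial g$ such that, for some positive numbers $\varepsilon_j\to0$,
$$\varepsilon_j^{-2}g(y_j+\varepsilon_j\,\cdot)-\varepsilon_j^{-1}\langle w_j\mid\cdot\rangle\to\|\cdot\|.$$
By the observation following (2.2), this convergence means that, for one and then for every $\gamma>0$,
$$(\forall h\in\mathbb R^d)\quad\varepsilon_j^{-1}\big(Y_\gamma g(y_j+\gamma w_j+\varepsilon_jh)-w_j\big)\to\operatorname{proj}_B(h/\gamma).\tag{4.3}$$

(ii) $g$ is *differentially transcendental* if $g\in C^\infty(\mathbb R^d)$ and, for a dense set of points $y$, the numbers $(\partial^\beta g(y))_{|\beta|\geqslant1}$ are algebraically independent over $\mathbb Q$.

By Baire's theorem, (ii) says that the derivatives of $g$ satisfy no nontrivial polynomial equation with rational coefficients on any nonempty open set. Both properties are generic.

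**Proposition 4.3.** The following hold:

(i) The rough functions form a residual subset of $\Gamma_0(\mathbb R^d)$.

(ii) The differentially transcendental functions form a residual subset of the convex functions in $C^\infty(\mathbb R^d)$.

*Proof.* (i): For $z\in\mathbb Q^d$ and $j\geqslant1$, let $O_{z,j}$ be the open set of functions $g$ such that, for some $\varepsilon\in\,]0,1/j[$,
$$\max_{\|h\|\leqslant j}\big\|\varepsilon^{-1}\big(Y_1g(z+\varepsilon h)-Y_1g(z)\big)-\operatorname{proj}_Bh\big\|<1/j.$$
A function that lies in all these sets is rough, since $z\mapsto(z-Y_1g(z),Y_1g(z))$ maps $\mathbb Q^d$ onto a dense subset of $\operatorname{gra}\partial g$.

To see that $O_{z,j}$ is dense, it suffices to approximate a real-valued $g$, because $\operatorname{lenv}_\eta g\to g$ as $\eta\downarrow0$. Set $w=Y_1g(z)$, $y=z-w$, $\ell=g(y)+\langle w\mid\cdot-y\rangle$, and
$$g_\varepsilon=\max\{g,\ell+\sqrt\varepsilon\}+\varepsilon\|\cdot-y\|.$$
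Since $g\geqslant\ell$, the functions $g_\varepsilon$ converge to $g$ locally uniformly as $\varepsilon\downarrow0$, and hence $g_\varepsilon\to g$. Since $g$ is locally Lipschitzian, for small $\varepsilon$ the maximum equals $\ell+\sqrt\varepsilon$ on $y+(j+1)\varepsilon B$. Then $Y_1g_\varepsilon(z+\varepsilon h)=w+\varepsilon\operatorname{proj}_Bh$ for $\|h\|\leqslant j$, so $g_\varepsilon\in O_{z,j}$.

(ii): Fix $y\in\mathbb Q^d$ and a nonzero polynomial $P$ with rational coefficients. The condition $P((\partial^\beta g(y))_\beta)\neq0$ is open. It is also dense: after adding $\varepsilon\mathscr Q$ to $g$, one can vary finitely many derivatives at $y$ freely by small compactly supported perturbations, without losing convexity. There are countably many pairs $(y,P)$. ∎

The next lemma says that a generic loss cannot be cancelled by losses whose graphs pass through other points.

**Lemma 4.4.** Let $\Lambda$ be an open interval, let $\mathcal S$ and $\mathcal S'$ be $\Lambda$-equivalent systems of rank $d$, let $X$ be a $d$-dimensional subspace, and let $(x_0,\gamma_0)\in X\times\Lambda$. Suppose that, for some indices in $K_X\cup K'_X$, relabeled $0,\dots,n$,
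$$F_X=\sum_{i=0}^nN_iV_i\quad\text{near }(x_0,\gamma_0),\tag{4.4}$$
where the $N_i$ are nonzero linear operators on $X$ and the vectors $v_i=V_i(x_0,\gamma_0)$ are distinct. Then the following hold:

(i) $g_0$ is not rough.

(ii) If $g_0,\dots,g_n\in C^\infty(\mathbb R^d)$, then the derivatives of positive order of $g_0$ at $y_0=\operatorname{prox}_{\gamma_0g_0}(L_0x_0)$ are algebraically dependent over $\mathbb Q$.

*Proof.* Let $h_1,\dots,h_m$ be as in (2.6).

(i): Suppose that $g_0$ is rough. Take $(y_j,w_j)_{j\geqslant1}$ converging to $(L_0(x_0-\gamma_0v_0),L_0v_0)$ and $(\varepsilon_j)_{j\geqslant1}$ as in Definition 4.2(i). Then $x_j=L_0^{-1}(y_j+\gamma_0w_j)\to x_0$. Set
$$W_{i,j}(h,t)=\varepsilon_j^{-1}\big(V_i(x_j+\varepsilon_jh,\gamma_0+\varepsilon_jt)-V_i(x_j,\gamma_0)\big).$$
The maps $W_{i,j}(\cdot,0)$ vanish at $0$ and are uniformly Lipschitzian. Along a subsequence, they converge locally uniformly to maps $W_i$. By (4.3), $W_0=L_0^{-1}\operatorname{proj}_B(L_0\cdot/\gamma_0)$. By (2.4),
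$$W_{i,j}(h,t)=W_{i,j}\big(h-tV_i(x_j+\varepsilon_jh,\gamma_0+\varepsilon_jt),0\big)\to W_i(h-tv_i).$$
Apply (2.6) with steps $\varepsilon_jt_1,\dots,\varepsilon_jt_m$ to (4.4), divide by $\varepsilon_j$, and pass to the limit. We obtain, with differences taken in $h$,
$$\Delta_{t_1h_1}\cdots\Delta_{t_mh_m}\sum_{i=0}^nN_iW_i(h-tv_i)=0\quad\text{on }X\times\mathbb R.$$

A difference in $(h,t)$ along $(v_i,1)$ annihilates the $i$th summand, and it acts on $W_0$ as a difference along $v_i-v_0$. Set $h_{m+i}=v_i-v_0\neq0$ for $1\leqslant i\leqslant n$. Then, for all real $t_1,\dots,t_{m+n}$,
$$\Delta_{t_1h_1}\cdots\Delta_{t_{m+n}h_{m+n}}(N_0W_0)=0.\tag{4.5}$$

The map $N_0W_0$ is differentiable outside the ellipsoid $E=\{h\in X\mid\|L_0h\|=\gamma_0\}$. Pick $a\in E$ with $N_0a\neq0$. Since $N_0W_0(\lambda a)=\min\{\lambda,1\}N_0a/\gamma_0$ for $\lambda>0$, it is not differentiable at $a$. Choose the $t_l$ so that every nonempty subsum of $\sum_lt_lh_l$ has norm larger than the diameter of $E$. Then (4.5) expresses $N_0W_0$ as a signed sum of translates that are differentiable at $a$, a contradiction.

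(ii): We count Taylor coefficients, in the spirit of the arguments of Hilbert and Ostrowski on superpositions [15]. Identify $X$ with $\mathbb R^d$ by an orthonormal basis. By the implicit function theorem, the $V_i$ are smooth. Moreover, $V_i(\cdot,\gamma_0)=(L_i^*L_i)^{-1}\nabla\psi_i$, where $\psi_i=(\operatorname{lenv}_{\gamma_0}g_i)\circ L_i$.

For $j\geqslant1$, let $\mathbb K_j$ be the field generated over $\mathbb Q$ by $\gamma_0$, the entries of the $h_l$, $L_i$, and $N_i$, and the numbers $\partial^\beta\psi_i(x_0)$ with $1\leqslant|\beta|\leqslant j$ and $0\leqslant i\leqslant n$. It contains the entries of the $x$-derivatives of order less than $j$ of the $V_i$ at $(x_0,\gamma_0)$.

Differentiating (2.4) gives Burgers' equation $\partial_\gamma V_i=-(D_xV_i)V_i$. By induction, if $a+|\beta|=j\geqslant1$, then $\partial_\gamma^a\partial_x^\beta V_i$ equals $(-1)^aD_x^a(\partial_x^\beta V_i)[V_i,\dots,V_i]$ plus a polynomial with integer coefficients in the $x$-derivatives of $V_i$ of order less than $j$. Writing $\partial_v$ for the derivative in $x$ along a fixed vector $v$, we get
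$$\partial_\gamma^a\partial_x^\beta V_i(x_0,\gamma_0)-(-\partial_{v_i})^a\partial_x^\beta V_i(x_0,\gamma_0)\in\mathbb K_j^d.\tag{4.6}$$

By (2.6), $\partial_{h_1}\cdots\partial_{h_m}F_X=0$ near $(x_0,\gamma_0)$. Fix $i$, apply $\partial_x^\beta\prod_{l\neq i}(\partial_\gamma+\partial_{v_l})$ to this identity, and evaluate at $(x_0,\gamma_0)$. Set $r=m+n+1$. By (4.6), the summands of (4.4) with $l\neq i$ contribute elements of $\mathbb K_{|\beta|+r-1}^d$. Let $b_i$ be a nonzero row of $N_i(L_i^*L_i)^{-1}$. The $i$th summand then yields
$$\partial^\beta P_i(\partial)\psi_i(x_0)\in\mathbb K_{|\beta|+r-1},\quad\text{where}\quad P_i(\partial)=\partial_{b_i}\partial_{h_1}\cdots\partial_{h_m}\prod_{l\neq i}\partial_{v_l-v_i}.\tag{4.7}$$
Here $P_i$ is a nonzero homogeneous polynomial of degree $r$ with coefficients in $\mathbb K_1$.

Let $\sigma_j=\binom{j+d-1}{d-1}$ be the number of partial derivatives of order $j$, and let $j\geqslant r$. Multiplication by $P_i$ is injective. So (4.7), with $|\beta|=j-r$, imposes $\sigma_{j-r}$ independent linear equations over $\mathbb K_{j-1}$ on the $\sigma_j$ derivatives of order $j$ of $\psi_i$ at $x_0$. Therefore
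$$\operatorname{trdeg}(\mathbb K_j/\mathbb K_{j-1})\leqslant(n+1)(\sigma_j-\sigma_{j-r}).$$
Summing these inequalities gives $\operatorname{trdeg}(\mathbb K_j/\mathbb Q)=O(j^{d-1})$.

On the other hand, $\nabla g_0\big(L_0(x-\gamma_0V_0(x,\gamma_0))\big)=L_0V_0(x,\gamma_0)$, and the inner map is the diffeomorphism $\operatorname{prox}_{\gamma_0g_0}\circ L_0$. By the chain rule, the derivatives of $g_0$ at $y_0$ of orders $1$ to $j$ belong to $\mathbb K_j$. There are $\binom{j+d}{d}-1$ of them, which exceeds $\operatorname{trdeg}(\mathbb K_j/\mathbb Q)$ for large $j$. ∎

**Theorem 4.5.** Let $\mathcal S$ be a system of rank $d$ and let $\Lambda$ be a nonempty open interval. Then the following hold:

(i) If the losses of $\mathcal S$ are rough, then $\mathcal S$ is $\Lambda$-identifiable.

(ii) If the losses of $\mathcal S$ are differentially transcendental, then $\mathcal S$ is $\Lambda$-identifiable among the systems with losses in $C^\infty(\mathbb R^d)$.

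*Proof.* Let $\mathcal S'$ be a $\Lambda$-equivalent system of rank $d$, with smooth losses in case (ii). Fix $\gamma_0\in\Lambda$ and a $d$-dimensional subspace $X$. Set $U_k=V_k(\cdot,\gamma_0)$ and consider the operator-valued measures
$$\nu_x=\sum_{k\in K_X'}A_k\delta_{U_k(x)}-\sum_{k\in K_X}A_k\delta_{U_k(x)}\qquad(x\in X).$$
By (2.4), $\nu_x(\{v\})=(M'_X-M_X)(x-\gamma_0v,v)$.

Let $O\subset X$ be the complement of the boundaries of the closed sets $\{U_k=U_l\}$. It is open and dense. If $x_0\in O$ and $U_k(x_0)=U_l(x_0)$, then $U_k=U_l$ near $x_0$, and (2.4) gives $V_k=V_l$ near $(x_0,\gamma_0)$. Group the equal $V_k$ in (2.5) and discard the groups whose coefficient is zero. If any group remains, we obtain (4.4) with $N_i=-\nu_{x_0}(\{v_i\})$.

Let $k\in K_X$. The function $x\mapsto\nu_x(\{U_k(x)\})$ is locally constant on $O$. In case (i), it vanishes on $O$ by Lemma 4.4(i). In case (ii), $\operatorname{prox}_{\gamma_0g_k}\circ L_k$ is a homeomorphism from $X$ onto $\mathbb R^d$. So Lemma 4.4(ii) shows that the function vanishes on a dense subset of $O$, and hence on $O$. In both cases, every $x\in O$ therefore belongs to one of the closed sets
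$$C_J=\Big\{x\in X\ \Big|\ \nu_x=\sum_{l\in J}A_l\delta_{U_l(x)}\Big\},\qquad J\subset K'_X.$$
There are finitely many of them, so they cover $X$.

Recall that two Lipschitzian maps which agree on a measurable set have the same derivative almost everywhere on it. Thus, almost everywhere on $C_J$, the derivative of $-F_X(\cdot,\gamma_0)$ is $\sum_{l\in J}A_lDU_l$. Each $A_lDU_l$ is symmetric and positive semidefinite, since $A_lU_l$ is the gradient of a convex function. The Lipschitzian gradient field $-F_X(\cdot,\gamma_0)$ is consequently the gradient of a convex function $\varphi_X$.

By Lemma 2.2(i), $\sum_X\varphi_X\circ\operatorname{proj}_X$ is constant, so every $\varphi_X$ is affine. It follows that $DU_l=0$ almost everywhere on $C_J$, for every $l\in J$.

Now let $\phi\in C_c^1(X)$. The Lipschitzian map $x\mapsto\int\phi\,d\nu_x$ agrees on $C_J$ with $\sum_{l\in J}(\phi\circ U_l)A_l$. Its derivative thus vanishes almost everywhere, and it is constant. Hence $\nu_x=\nu_0$ for all $x$. Choose $J$ with $0\in C_J$. Then $M_X'-M_X$ is the weighted graph of the terms $(\alpha_l,\langle L_lU_l(0)\mid\cdot\rangle,L_l)_{l\in J}$, whose losses are affine. ∎

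## 5 Examples

In all four examples the operators are identities, and the weights are equal and sum to one. The comixtures are thus proximal averages.

### 5.1 Example 1: Identities produced by stable curves

The graphs of the derivatives of the functions $g_\pm$ of Section 1 make up the zero set of $Q=v(v-x)-\kappa/4$. Since $Q(s-\gamma v,v)=(1+\gamma)v^2-sv-\kappa/4$,
$$Y_\gamma g_+(s)+Y_\gamma g_-(s)=\frac{s}{1+\gamma}.$$
The pair $(0,|\cdot|^2/2)$ gives the same sum.

Identities with any number of terms arise in the same way. Let $a_1<\dots<a_n$ and $\kappa_1,\dots,\kappa_n>0$. Let $b_0,\dots,b_n$ be the restrictions of $-\sum_j\kappa_j\ln|\cdot-a_j|$ to the components of $\mathbb R\setminus\{a_1,\dots,a_n\}$, extended by $+\infty$. The points $\operatorname{prox}_{\gamma b_i}s$ are the $n+1$ roots of
$$(x-s)\prod_j(x-a_j)-\gamma\sum_j\kappa_j\prod_{l\neq j}(x-a_l).$$
Hence $\sum_{i=0}^n\operatorname{prox}_{\gamma b_i}s=s+\sum_ja_j$, whatever the values of $\gamma$ and of the $\kappa_j$.

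### 5.2 Example 2: Finite sets of parameters

Let $\Lambda=\{\gamma_1,\dots,\gamma_n\}$, with $n\geqslant2$. We use the switching construction of tomography [8]. For $I\subset\{1,\dots,n\}$, define $f_I$ by
$$\operatorname{gra}\partial f_I=\operatorname{gra}\partial|\cdot|+\sum_{j\in I}2^{-j}(-\gamma_j,1).$$
These functions are Lipschitzian and coercive, and their slopes at $+\infty$ are distinct. If $j\notin I$, then $Y_{\gamma_j}f_{I\cup\{j\}}=Y_{\gamma_j}f_I+2^{-j}$. Therefore $\sum_I(-1)^{\operatorname{card}I}Y_{\gamma_j}f_I=0$ for every $j$.

The systems formed by the sets $I$ of even and of odd cardinality are thus $\Lambda$-equivalent, although their weighted graphs differ. So Corollary 3.7 fails for every finite $\Lambda$, and the number of parameters in Proposition 3.8 must grow with $p$.

### 5.3 Example 3: A geometric progression of parameters

Let $\Lambda=\{2^j\mid j\in\mathbb Z\}$. Set $g(x)=-\ln x+10^{-2}\sin(\omega\ln x)$ for $x>0$, where $\omega=2\pi/\ln2$, and $g(x)=+\infty$ otherwise. Since $\omega+\omega^2<100$, we have $g\in\Gamma_0(\mathbb R)$.

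As $g(2x)=g(x)-\ln2$, the graph of $\partial g$ is invariant under $(x,v)\mapsto(x/\gamma,\gamma v)$ for every $\gamma\in\Lambda$. If $s=x+\gamma v$ and $v=g'(x)$, then $x/\gamma\in\partial g^*(\gamma v)$, which means that $\operatorname{prox}_{\gamma g^*}s=\gamma v$. Hence
$$(\forall\gamma\in\Lambda)\quad\operatorname{prox}_{\gamma g}+\operatorname{prox}_{\gamma g^*}=\mathrm{Id}.$$
The pair $(g,g^*)$ is thus $\Lambda$-equivalent to the pair formed by $0$ and the indicator function of $\{0\}$.

Yet $g$ and $g^*$ satisfy condition (b) of Corollary 3.7. Indeed, their graphs are connected analytic curves which meet the hyperbola $xv=-1$ infinitely often without lying in it. Accumulation of $\Lambda$ at $0$ and $+\infty$ is therefore not enough.

### 5.4 Example 4: Separable losses

Let $d=2$, let $\phi_1,\phi_2,\psi_1,\psi_2$ be smooth convex functions on $\mathbb R$, and set $g_{ij}(y_1,y_2)=\phi_i(y_1)+\psi_j(y_2)$. The proximity operator of $g_{ij}$ acts coordinatewise, so the pairs $(g_{11},g_{22})$ and $(g_{12},g_{21})$ are $]0,+\infty[$-equivalent. Their weighted graphs differ as soon as $\phi_1'\neq\phi_2'$ and $\psi_1'\neq\psi_2'$.

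In rank two, the exceptions therefore need not be algebraic. They do satisfy the equation $\partial_1\partial_2g=0$, in agreement with Theorem 4.5(ii).
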